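# Secure Load-Flow in DC Networks: Two Convex Programs Suffice When One Bus Stabilizes the Jacobian, and the General Problem Is ∃ℝ-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a DC network with fixed injections has a load-flow solution within given voltage and current limits. Suppose that the PQ buses form a connected graph and that the symmetrized Jacobian, with one bus deleted, is positive definite wherever the limits hold. We show that two second-order cone programs then return every such solution, whether or not it is the high-voltage one. The definiteness condition is also necessary for these programs to do so for all injections. For general networks, we show that the problem is complete for the existential theory of the reals. This holds without current limits, for every fixed rational voltage band with $2v^{\min}>v^{\max}>v_0>v^{\min}$.

## I. Introduction

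An operating point of a DC network is usable only if it respects the voltage and current limits. Chen and Wang [1] gave a convex program whose optimizer, when it exists, is such a point. Their program can only return the high-voltage solution, which is by now well understood [2]–[4]. However, that solution may violate the limits while another one satisfies them.

In this paper, we give a convex test that is necessary and sufficient when the Jacobian condition (A) below holds. This condition allows singular Jacobians and multiple solutions within the limits. We then determine the exact complexity of the problem on general networks.

## II. Problem Formulation

Take a connected network with slack bus $0$, whose voltage $v_0>0$ is given, and PQ buses $1,\dots,N$. Let $\mathcal K(n)$ be the set of neighbours of bus $n$. Line conductances are $g_{nk}=g_{kn}>0$, and $g_{nk}=0$ where there is no line. The load-flow equations for injections $p_n$ of either sign are
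$$f_n(v):=\sum_{k\in\mathcal K(n)}g_{nk}v_n(v_n-v_k)=p_n,\qquad n=1,\dots,N. \tag{1}$$
As in [1], the security constraints have positive limits and read
$$v^{\min}<v_n<v^{\max},\qquad |g_{nk}(v_n-v_k)|<i^{\max}_{nk},\qquad n\ge1,\ k\in\mathcal K(n). \tag{2}$$
We use the following notation.

- $\mathcal V$ is the open convex set defined by (2). A *secure solution* is a solution of (1) in $\mathcal V$.
- For $v>0$, the Jacobian of $f$ is $\operatorname{diag}(v)H(v)$. The symmetric matrix $H(v)$ has entries $H_{nn}=\sum_kg_{nk}(2-v_k/v_n)$ and $H_{nk}=-g_{nk}$ for $k\ne n$.
- $Y=H(v_0\mathbf 1)\succ0$ is the grounded Laplacian.
- $H_s$ and $Y_s$ are obtained by deleting row and column $s$. An empty matrix counts as positive definite.

Removing the slack bus splits (1)–(2) into independent problems, one for each remaining component. In Theorems 1 and 2 we therefore assume that the PQ buses form a connected graph.

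We ask whether a secure solution exists, and whether it is unique.

## III. Main Results

### A. Existence

The program of [1] is
$$[\mathrm{P1}]\quad\max\sum_nv_n\quad\text{s.t. (2)},\quad v_n^2\le\alpha_n,\quad\beta_{nk}\ge0,\quad\beta_{nk}^2\le\alpha_n\alpha_k,$$
$$\sum_{k\in\mathcal K(n)}g_{nk}\alpha_n-\sum_{k\in\mathcal K(n)\setminus\{0\}}g_{nk}\beta_{nk}=p_n+g_{n0}v_0v_n .$$
Theorem 1 of [1] states that any optimizer of P1 gives a secure solution, provided that $2v^{\min}>v^{\max}>v_0>v^{\min}$.

Fix a PQ bus $s$ and put $\alpha_0=v_0^2$. Consider the two second-order cone programs
$$[\mathrm Q^+]\ \max\alpha_s,\qquad[\mathrm Q^-]\ \min\alpha_s,$$
both subject to
$$\sum_{k\in\mathcal K(n)}g_{nk}(\alpha_n-\beta_{nk})\le p_n,\quad\alpha_n\ge0,\quad\beta_{nk}^2\le\alpha_n\alpha_k,\qquad n\ge1,\ k\in\mathcal K(n). \tag{3}$$
If (3) is infeasible, then (1) has no positive solution. Otherwise both optima are attained, and we write $v^\pm=\sqrt\alpha$ for any optimizer of $\mathrm Q^\pm$. The relevant condition on the network is
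$$H_s(v)\succ0\quad\text{for all }v\in\mathcal V. \tag{A}$$

**Theorem 1.** *Let the PQ buses form a connected graph, and let the limits be arbitrary.*

1. *If P1 has an optimizer, then its voltage vector equals $v^+$ and is a secure solution.*
2. *If $v>0$ solves (1) and $H_s(v)\succ0$, then $v$ is the only optimal voltage vector of $\mathrm Q^+$ or the only one of $\mathrm Q^-$.*
3. *If (A) holds, then for every $p$ for which (3) is feasible, the set of secure solutions is exactly $\{v^+,v^-\}\cap\mathcal V$.*
4. *Conversely, if for every $p$ each secure solution is optimal for $\mathrm Q^+$ or $\mathrm Q^-$, then (A) holds.*

Part 1 contains Theorem 1 of [1] and removes its assumption on the band. Part 3 replaces a sufficient test by an exact one. The next statement gives an explicit way to verify (A).

**Proposition 1.** *Let $v^{\min}\le v_0\le v^{\max}$, and define*
$$\delta_{nk}=\min\{i^{\max}_{nk}/g_{nk},\,v^{\max}-v^{\min}\},\qquad\ell_n=\sum_{k\in\mathcal K(n)}g_{nk}\delta_{nk}^2 .$$
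*Then (A) holds if*
$$Y_s\succ\frac{(v^{\max})^2}{(v^{\min})^4}\operatorname{diag}(\ell_n)_{n\ne s}. \tag{4}$$

Here $\ell_n$ bounds the losses on the lines at bus $n$. Neither (A) nor (4) involves the line between $0$ and $s$. They therefore cover networks fed at $s$ through an arbitrarily weak tie line.

**Remark 1.** Let $v_0=1$, let the band be $(0.9,1.1)$, and impose no current limits. Take the path $0$–$1$–$2$ with $g_{01}=10^{-3}$, $g_{12}=1$ and $p=(-0.05,\,0.0525)$. Condition (A) holds for $s=1$, because $H_1(v)=2-v_1/v_2$.

The vector $(1,\,1.05)$ is a secure solution. The vector $u=(1.1,\,1.1457)$ satisfies $f(u)\le p$, so $v_1^+\ge1.1$ and $v^+$ is insecure. Hence P1 has no optimizer, while $\mathrm Q^-$ returns the only secure solution.

**Remark 2.** It is inferred in [1] that feasibility of P1 implies the existence of a secure solution. This inference fails, because P1 need not attain its optimum. With the band above, $N=1$ and $g_{01}=p_1=1$, the point $(\alpha_1,v_1)=(2,1)$ is feasible. Yet $v_1(v_1-1)=1$ has no root in the band.

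**Remark 3.** The relaxation (3) is standard [7]. The properties of $v^+$ behind part 1 are known from [2]–[4], and sufficient conditions for a unique solution in a prescribed region appear in [5], [6]. The idea of changing the objective of a relaxation to reach different power flow solutions appears in [8], [9]. Our contribution is parts 2–4, in which two fixed objectives find all secure solutions precisely under (A).

### B. Uniqueness

**Theorem 2.** *Let the PQ buses form a connected graph. Assume that for every $v\in\mathcal V$ the matrix $H(v)$ has at most one nonpositive eigenvalue, counted with multiplicity. Then there are at most two secure solutions. If there are two, one exceeds the other at every PQ bus.*

By eigenvalue interlacing, (A) implies this assumption. Under (A), Theorem 1 gives the exact number of secure solutions.

**Remark 4.** The uniqueness condition of [1] requires $H$ to be nonsingular on $\mathcal V$. If $v^{\min}<v_0<v^{\max}$, this forces $H\succ0$ on $\mathcal V$, and hence (A) for every $s$. The converse is false: in Remark 1, $\det H$ is positive at $(1,1)$ and negative at $(1,1.05)$. The midpoint argument in our proof is the one that underlies uniqueness results such as [10].

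### C. Complexity

The class ∃ℝ consists of the problems that reduce in polynomial time to real solvability of a system of integer polynomial equations and inequalities. It lies between NP and PSPACE. The class of complementary problems is ∀ℝ.

**Theorem 3.** *Fix rationals with $2v^{\min}>v^{\max}>v_0>v^{\min}$. Given a network with rational conductances and injections:*

1. *deciding whether a secure solution exists is ∃ℝ-complete;*
2. *deciding whether there is at most one is ∀ℝ-complete.*

*Both statements hold without current limits, and also with non-strict inequalities in (2).*

Thus the assumption on the band in [1] does not simplify the general problem, however narrow the band is. Unless NP = ∃ℝ, secure solvability does not even have short certificates that can be checked in polynomial time. The theorem concerns exact decisions, and the networks in its proof are dense, with widely spread conductances.

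**Remark 5.** The NP-hardness proofs for AC networks in [11], [12] use phase angles, which are absent here. Moreover, (1) has only finitely many solutions: all principal minors of $Y$ are positive, so the quadratic parts $v_n(Yv)_n$ have no common nonzero complex root. A reduction therefore cannot copy the solution set of an arbitrary polynomial system.

We instead realize an arbitrary cubic at a degenerate operating point and excite it by a doubly exponentially small signal. Working with Taylor expansions at such a scale is an idea we take from [14].

## IV. Proofs

### A. Proof of Theorem 1

Eliminating $\beta$ shows that $\alpha$ is feasible for (3) if and only if $\sqrt\alpha$ lies in
$$\mathcal U=\{u\ge0:f(u)\le p\}.$$
This set is compact, since $\sum_nf_n(u)=u^TYu-v_0\sum_ng_{n0}u_n$.

*Step 1: an identity.* Let $v>0$ and $u\ge0$. Put $r_n=u_n/v_n$, $r_0=1$ and $z_n=(u_n^2-v_n^2)/v_n$. Substituting $2r_nr_k=r_n^2+r_k^2-(r_n-r_k)^2$ into $f_n(u)$ gives
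$$\frac{2\,(f_n(u)-f_n(v))}{v_n}=(H(v)z)_n+\rho_n,\qquad\rho_n=\sum_{k\in\mathcal K(n)}g_{nk}v_k(r_n-r_k)^2. \tag{5}$$
We have $\rho\ge0$. By connectivity, $\rho=0$ only if $u=v$.

*Step 2: tightness.* Let $u>0$ be optimal for $\mathrm Q^+$, or optimal for $\mathrm Q^-$ with $H_s(u)$ nonsingular. We show that $u$ solves (1).

The Fritz John conditions, with the multipliers scaled by $u$, give $\theta\ge0$ and $x\ge0$, not both zero, such that
$$H(u)x=\pm\theta e_s,\qquad x_n(f_n(u)-p_n)=0 .$$
The sign is that of the program, and necessarily $x\neq0$. If $x_n=0$ and $(H(u)x)_n\ge0$, then $x$ vanishes at all PQ neighbours of $n$.

For $\mathrm Q^+$ this applies at every bus, so $x>0$. For $\mathrm Q^-$, nonsingularity of $H_s(u)$ gives $x_s>0$. A zero entry of $x$ would propagate along a path to $s$, so again $x>0$. In both cases $f(u)=p$.

*Part 1.* Let $(\alpha^\star,\beta^\star,v^\star)$ be an optimizer of P1. Then $\sqrt{\alpha^\star}\in\mathcal U$ and $\sqrt{\alpha^\star}\ge v^\star$.

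Each $f_n(u)$ is nonincreasing in $u_k$ for $k\ne n$, so $\mathcal U$ is closed under componentwise maxima. Being compact, it has a greatest element $\bar v\ge v^\star>0$. This element is optimal for $\mathrm Q^+$ and solves (1) by Step 2.

If $u\in\mathcal U$ and $u_n=\bar v_n$, then $f_n(u)\le f_n(\bar v)$ and $u\le\bar v$ force equality at all neighbours of $n$. Hence $v^+=\bar v$.

The point $(\bar v_n^2,\bar v_n\bar v_k,\bar v_n)$ satisfies all constraints of P1 except possibly (2). Since $\mathcal V$ is open, a short step from the optimizer towards this point is feasible. The step increases the objective unless $v^\star=\bar v$.

*Part 2.* The matrix $H_s(v)$ is positive definite with nonpositive off-diagonal entries, so its inverse is entrywise nonnegative. Put $x_s=1$ and
$$(x_n)_{n\ne s}=H_s(v)^{-1}(g_{ns})_{n\ne s}.$$
Then $x\ge0$ and $H(v)x=\theta e_s$ for some real $\theta$. As in Step 2, $x>0$.

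For $u\in\mathcal U\setminus\{v\}$, multiply (5) by $x_n$ and sum over $n$. This gives
$$\theta\,(u_s^2-v_s^2)/v_s\le-x^T\rho<0 .$$
So $v$ is the unique maximizer of $u_s$ on $\mathcal U$ if $\theta>0$, and the unique minimizer if $\theta<0$. If $\theta=0$, then $\mathcal U=\{v\}$.

*Part 3.* By part 2, each secure solution is $v^+$ or $v^-$. By Step 2, each of these vectors that lies in $\mathcal V$ solves (1).

*Part 4.* Every $v\in\mathcal V$ is a secure solution for $p=f(v)$, and hence is optimal for one of the programs. The rational function $\det H_s$ is nonzero at $v_0\mathbf 1$, so it is nonzero on a dense subset of $\mathcal V$.

On that subset, Step 2 provides $x>0$ with $H_s(v)(x_n)_{n\neq s}=x_s(g_{ns})_{n\neq s}\ge0$. Scaling the rows and columns of $H_s(v)$ by $x$ therefore gives a diagonally dominant matrix with nonnegative diagonal. So $H_s(v)\succeq0$, and by continuity this holds throughout $\mathcal V$.

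Suppose that $\xi^TH_s(v)\xi=0$ for some $v\in\mathcal V$ and $\xi\ne0$. The function $\omega\mapsto\xi^TH_s(e^\omega)\xi$ is smooth and concave on $\mathbb R^N$, and it has a local minimum at $\log v$. Its gradient vanishes there, so its global maximum is $0$. But at $e^\omega=v_0\mathbf 1$ it equals $\xi^TY_s\xi>0$, a contradiction. ∎

### B. Proof of Proposition 1

Let $v\in\mathcal V$ and $x\neq0$ with $x_0=x_s=0$. Put $y_n=v_nx_n$. Expanding line by line gives
$$x^TH(v)x=\sum_{\text{lines }\{n,k\}}\frac{g_{nk}}{v_nv_k}\Big[(y_n-y_k)^2-(v_n-v_k)^2(x_n^2+x_k^2)\Big].$$
Since $|v_n-v_k|\le\delta_{nk}$, this is at least
$$\frac{y^TYy}{(v^{\max})^2}-\frac{\sum_n\ell_ny_n^2}{(v^{\min})^4},$$
which is positive by (4). ∎

### C. Proof of Theorem 2

Let $u\ne v$ be secure solutions, with midpoint $m\in\mathcal V$. Since $f$ is quadratic, $H(m)(u-v)=0$. By the assumption, $0$ is the smallest eigenvalue of $H(m)$. The Perron–Frobenius theorem then shows that all entries of $u-v$ have the same strict sign.

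Three secure solutions could thus be ordered as $u'<v<u$. Identity (5) gives $H(v)z=-\rho$ and $H(v)z'=-\rho'$, where $z>0>z'$ and $\rho,\rho'$ are nonnegative and nonzero. Hence $z'^TH(v)z>0>z^TH(v)z'$, which contradicts the symmetry of $H(v)$. ∎

### D. Proof of Theorem 3

The existence of one secure solution, or of two distinct ones, is expressed by a polynomial system. This proves membership in ∃ℝ and ∀ℝ.

For hardness, scale so that $v_0=1$, and write $a=v^{\min}$ and $b=v^{\max}$. Then $\frac12<a<1<b<2$. Put $\gamma=2-1/a\in(0,1)$. We use two lemmas.

**Lemma 1.** *There is a constant $\Gamma$, depending only on the band, with the following property. Let $A$ be a symmetric rational matrix with nonpositive off-diagonal entries, and let $\Sigma$ be a set of indices. Let $c_n>0$, $q_n$ and $\eta>0$ be rationals such that*
$$\Gamma\eta\Big(1+\max_n\sum_k|A_{nk}|/c_n\Big)\le1. \tag{6}$$
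*One can construct in polynomial time a network without current limits whose secure solutions are in bijection with the solutions of*
$$(Ay)_n+c_n\varphi_n(y_n)=\frac{q_n}{1+\eta y_n},\qquad y_n\in I_n. \tag{7}$$
*Here $I_n$ and $\varphi_n$ depend only on $\eta$ and on whether $n\in\Sigma$, and they have these properties.*

- *$I_n$ is an open interval. It satisfies $(0,\gamma]\subset I_n\subset(0,2)$ if $n\in\Sigma$, and $[-\gamma,\gamma]\subset I_n\subset(-2,2)$ otherwise.*
- *$\varphi_n$ is analytic on $[-2,2]$. There, $\varphi_n(y)=y^2+O(y^3)$ and $0.9y^2\le\varphi_n(y)\le1.1y^2$.*
- *$I_n$ and the graph of $\varphi_n$ are projections of solution sets of quadratic systems, of length polynomial in that of $\eta$.*

*For non-strict limits, the same holds with the closures of the $I_n$.*

*Proof.* For each $n$, create a host bus with voltage $v_n=1+\eta y_n$. Attach two leaves to it by lines of conductance $g_n$, chosen below. Each leaf has a parameter $\bar u$ and the injection $g_n\bar u(\bar u-1)$. The first leaf has $\bar u=b-\eta$. The second has $\bar u=a$ if $n\in\Sigma$, and $\bar u=a+\eta$ otherwise. For large $\Gamma$, we have $2\eta<\min\{b-1,1-a\}$.

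For a leaf with voltage $u$, equation (1) reads $v_n=u-\bar u(\bar u-1)/u$. The right side is increasing on $[a,b]$, because $\bar u(1-\bar u)\le\frac14<a^2$. Evaluating it at $u=a$ and $u=b$ shows that the host and both leaves lie in the band exactly when $y_n\in I_n$, where
$$I_n=\Big(0,\tfrac{2b-1-\eta}{b}\Big)\ \text{ for }n\in\Sigma,\qquad I_n=\Big(-\tfrac{2a-1+\eta}{a},\tfrac{2b-1-\eta}{b}\Big)\ \text{ otherwise.}$$
Since $2a>b$, the leaf voltage is then the larger root
$$u(v_n)=\tfrac12\Big(v_n+\sqrt{v_n^2+4\bar u(\bar u-1)}\Big),\qquad u(1)=\bar u .$$

Define $\psi_n(v)=\sum\big(v-u(v)-(1-\bar u)/v\big)$, where the sum runs over the two leaves. We have $u'=u/(2u-v)$ and $u''=2u(u-v)/(2u-v)^3$. Therefore $\psi_n(1+x)=-\kappa_nx+\mu_nx^2+O(x^3)$, with
$$\kappa_n=\sum\frac{2(\bar u-1)^2}{2\bar u-1},\qquad\mu_n=\sum\frac{(\bar u-1)^2(8\bar u^2-4\bar u+1)}{(2\bar u-1)^3}.$$
For small $\eta$, these rationals lie between positive constants that depend only on the band. The remainder bound is uniform in the same sense. So for large $\Gamma$,
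$$\varphi_n(y)=\frac{\psi_n(1+\eta y)+\kappa_n\eta y}{\mu_n\eta^2}$$
has the stated bounds. Its graph is described by quadratic conditions, with the leaf voltages and $1/v_n$ as extra variables.

Finally, set
$$g_n=\frac{c_n}{\mu_n},\qquad g_{nk}=-\eta A_{nk}\ (k\neq n),\qquad g_{n0}=g_n\kappa_n+\eta\sum_kA_{nk},$$
and give host $n$ the injection $\eta^2q_n+g_n\sum(1-\bar u)$. By (6), $g_{n0}>0$ for large $\Gamma$. Equation (1) at host $n$, divided by $\eta^2v_n$, is (7). ∎

**Lemma 2.** *There is a polynomial $\chi$ with the following property. Let $S\subset\mathbb R^2$ be a coordinate projection of the solution set of a system of rational quadratic equations and inequalities, of bit length $\Lambda$. Put $\varepsilon=2^{-2^{\chi(\Lambda)}}$. Then either $S$ has no point with first coordinate in $(0,\varepsilon]$, or $S$ contains the graph of a continuous function on $(0,\varepsilon]$.*

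*Proof.* By singly exponential quantifier elimination [15, Thm. 14.16], $S$ is defined by signs of integer polynomials in two variables whose degrees and coefficient bit sizes are at most $2^{\operatorname{poly}(\Lambda)}$.

Apply the projection step of cylindrical decomposition to these polynomials [15, Thm. 5.16]. It produces univariate polynomials, namely coefficients and subresultants, that obey bounds of the same form. Over an interval on which no nonzero one of them vanishes, $S$ is a union of graphs of continuous functions and of bands delimited by such graphs or unbounded. By Cauchy's root bound, $(0,\varepsilon]$ is such an interval for a suitable $\chi$. Every band contains a continuous graph. ∎

*Step 1: a cubic polynomial.* It is ∃ℝ-complete to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a common solution with all variables in $[\frac12,2]$ [13, Thm. 7].

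For each variable $x_i$, add a new variable $x_i'$ and the equation $(x_i-\frac12)(2-x_i)=x_i'^2$. We obtain polynomials $F_j(x)$ of degree at most two, whose common real zeros all lie in $[-2,2]^d$. Call the instance *positive* if such a zero exists, and *negative* otherwise.

Apply Lemma 2, with a dummy second coordinate, to the set of those $\epsilon$ for which some $x\in[-3,3]^d$ has $|F_j(x)|\le\epsilon$ for all $j$. For a negative instance, compactness excludes all sufficiently small $\epsilon>0$. So we can compute a polynomially bounded $r\ge1$ such that negative instances also exclude $\epsilon=2^{-2^r}$.

With $X=(x,z,\tau,\nu)$ and the constant $\tau_0=\frac12$, define
$$P(X)=\sum_j\big(2z_jF_j(x)-z_j^2\big)+\sum_{i=1}^r\nu_i(\tau_i-\tau_{i-1}^2).$$
For fixed $x$, the only critical point in the other variables is
$$z_j=F_j(x),\qquad\tau_i=2^{-2^i},\qquad\nu=0 .$$
It is nondegenerate, and its value is $F(x)=\sum_jF_j(x)^2$. For a negative instance, $P$ therefore has no critical point in the polytope
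$$|X_i|\le3\ \text{ for all }i,\qquad|z_j|\le\tau_r\ \text{ for all }j. \tag{8}$$

*Step 2: the core.* Let $C(X,t)=t^3P(X/t)$. We write this cubic form as
$$C=\tfrac13\sum_{n=1}^mc_n^0\,l_n^3,\qquad c_n^0>0,\qquad\sum_nl_n=0, \tag{9}$$
with rational linear forms $l_n$. We require the list to include:

- the coordinate forms $X_i$ and $t$, whose indices form a set $D$, where $t$ has index $o$;
- the forms $t$ (index $o$ again), $3t\pm X_i$ and $\tau_r\pm z_j$, whose indices form the set $\Sigma$.

To obtain (9), expand each monomial by
$$24xyz=(x+y+z)^3-(x-y+z)^3-(x+y-z)^3+(x-y-z)^3,$$
and adjoin the required forms with coefficient zero. Then replace each term $\lambda l^3$ by $(\lambda+B)l^3+B(-l)^3$, where $B>|\lambda|$.

Let $L$ be the matrix with rows $l_n$, and let $\Pi$ be the orthogonal projector onto $(\operatorname{range}L)^\perp$. Put $A^0=\Pi-\mathbf 1\mathbf 1^T$. Its entries are nonpositive. Since $\mathbf 1^TL=0$ and $m>1$, its kernel is exactly $\operatorname{range}L$.

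Let $E$ be the complement of $D$. Every $y\in\mathbb R^m$ is uniquely of the form $y=L(X,t)+w$ with $w$ supported on $E$, and then $t=y_o$.

The block $A^0_{EE}$ is nonsingular. Indeed, let $w$ be supported on $E$ with $(A^0w)_E=0$. Then $L^TA^0=0$ gives $A^0w=0$, so $w\in\operatorname{range}L$ and $w=0$.

From now on we use maximum norms. Choose an integer $M\ge1$ that bounds $\|L\|$, $\|L^T\|$, $\|(A^0_{EE})^{-1}\|$ and every $2c_n^0$. Set
$$c=10^{-3},\qquad\theta=\frac{c}{36M^4},\qquad A=8\theta M^3A^0,\qquad c_n=\theta c_n^0 .$$
Fix a rational $\eta>0$ of polynomial bit length with
$$\Gamma\eta\Big(1+\frac5c+\max_n\frac{5+\sum_k|A_{nk}|}{c_n}\Big)\le1 .$$
This determines the functions $\varphi_n$ and the intervals $I_n$.

Write $\Phi_n(y)=c_n^0\varphi_n(y_n)$. A *core solution* is a pair $(y,R)$ with each $y_n$ in the closure of $I_n$ and
$$8M^3A^0y+\Phi(y)=\theta^{-1}R\,e_o. \tag{10}$$
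It is *strict* if $y_n\in I_n$ for all $n$.

Every core solution has $t\ge0$ and $|y|\le2$. The rows of (10) in $E$ give
$$|w|\le\frac{|y|^2}{8M}\le\frac{|y|}{4M}.$$
The sign constraints belonging to $3t\pm X_i$ give $|X|\le3t+|w|$. Hence $|y|\le3Mt+2M|w|\le3Mt+|y|/2$.

Multiplying (10) by $L^T$ gives
$$L^T\Phi(y)=\theta^{-1}R\,(0,\dots,0,1)^T. \tag{11}$$
Altogether,
$$|y|\le6Mt,\qquad|w|=O(t^2),\qquad|R|\le\theta M^2|y|^2\le ct^2. \tag{12}$$

*Step 3: core solutions for small $t$.* First let the instance be negative, and suppose that there are core solutions with $t>0$ tending to $0$. By (12), a subsequence of $X/t$ converges to some $\hat X$. Dividing the sign constraints by $t$ shows that $\hat X$ satisfies (8). Dividing (11) by $t^2$ and using (9) gives $\nabla P(\hat X)=0$. This contradicts Step 1.

Now let the instance be positive. The rows $n\ne o$ of (10) state that $y$ is a critical point, on the hyperplane $y_o=t$, of
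$$W(y)=4M^3y^TA^0y+\sum_nc_n^0\int_0^{y_n}\varphi_n .$$
Row $o$ merely defines $R$. Substitute $t=\omega^2$, $X=\omega^2\hat X$ and $w=\omega^3\hat w$. Then $W/\omega^6$ extends analytically to $\omega=0$, where it equals
$$4M^3\hat w^TA^0_{EE}\hat w+P(\hat X).$$

Write $\hat X=(x,z,\tau,\nu)$. For each $x\in[-3,3]^d$, this limit has a nondegenerate critical point in $(z,\tau,\nu,\hat w)$, with value $F(x)$. By the implicit function theorem and compactness, the critical point persists for small $\omega$, uniformly in $x$ and smoothly in $(x,\omega)$. Its value $F_\omega(x)$ converges uniformly to $F(x)$.

Let $x_\omega$ minimize $F_\omega$ on $[-3,3]^d$. Then $F(x_\omega)\to0$, so $x_\omega$ approaches the zero set of $F$, which lies in $[-2,2]^d$. For small $\omega$ the minimizer is therefore interior, and it gives a critical point in all variables.

At this point $z\to0$, $\nu\to0$, $\hat w\to0$ and $\tau_i\to2^{-2^i}$. So for $n\in\Sigma$, the ratio $y_n/t=l_n(\hat X,1)+\omega\hat w_n$ stays above a positive constant. Also $y\to0$. We thus obtain strict core solutions for all sufficiently small $t>0$.

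Apply Lemma 2 to the set of pairs $(t,R)$ arising from core solutions, and also to the set arising from strict ones. This yields $\varepsilon=2^{-2^k}$, with $k$ polynomially bounded and computable without knowing the answer, such that:

- **(N)** for a negative instance, no core solution has $0<t\le\varepsilon$;
- **(P)** for a positive instance, there is a continuous function $R(t)$ on $(0,\varepsilon]$ such that each pair $(t,R(t))$ arises from a strict core solution.

*Step 4: generating a small $t$.* Put $h=k+2$, and identify $t_h$ with $y_o$. Add variables $t_j,\zeta_j,\zeta_j'$ for $1\le j<h$, none of them indexed in $\Sigma$. Let $\varphi$ denote their common function from Lemma 1. Define
$$\sigma_j=\zeta_j+\zeta_j'\quad(1\le j<h),\qquad\sigma_0=\frac{\gamma/20}{1+\eta t_1},\qquad\sigma_h=0 .$$
Impose, for $1\le j<h$,
$$\begin{aligned}
\zeta_j+c\varphi(\zeta_j)&=t_j+t_{j+1}, & -\zeta_j'+2c\varphi(\zeta_j')&=t_j+t_{j+1},\\
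t_j+c\varphi(t_j)&=\sigma_{j-1}+\sigma_j, & t_h+R&=\sigma_{h-1}.
\end{aligned} \tag{13}$$
Eliminate $R$ by row $o$ of (10). Then (13) and the other rows of (10), multiplied by $\theta$, form a system of type (7). Its matrix is symmetric with nonpositive off-diagonal entries. Our choice of $\eta$ ensures (6), independently of $h$. Lemma 1 therefore produces the network in polynomial time.

We claim that every solution of (13) with variables in $[-2,2]$ and $|R|\le ct_h^2$ has
$$0<t_h\le\varepsilon. \tag{14}$$
The first two equations show that $\zeta_j^2$ and $\zeta_j'^2$ lie between $0.99$ and $1.01$ times $(t_j+t_{j+1})^2$. They also give
$$\sigma_j=c\big(2\varphi(\zeta_j')-\varphi(\zeta_j)\big). \tag{15}$$
Consequently,
$$\tfrac c2(t_j+t_{j+1})^2\le\sigma_j\le\tfrac{3c}2(t_j+t_{j+1})^2,\qquad1\le j<h .$$
The remaining equations have the form $(1+\epsilon_j)t_j=\sigma_{j-1}+\sigma_j$ with $|\epsilon_j|\le2.2c$. So all $t_j\ge0$. Since $\sigma_0>0$, induction gives $t_j>0$ for every $j$.

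Let $T_j=\max_{i\ge j}t_i$. For $j\ge2$,
$$T_j\le\frac{12c}{1-2.2c}\,T_{j-1}^2\le\frac{T_{j-1}^2}{8}.$$
As $T_1\le2$, we get $t_h\le2^{-2^{h-2}}=\varepsilon$. This proves (14).

*Step 5: conclusion.* Suppose that the network has a secure solution, even for non-strict limits. This gives a core solution together with a solution of (13). By (12) and (14), $0<t\le\varepsilon$. By (N), the instance is positive.

Conversely, let the instance be positive. Extend the function in (P) by $R(t)=0$ for $t\le0$ and $R(t)=R(\varepsilon)$ for $t>\varepsilon$. By (12), the extension is continuous and satisfies $|R(t)|\le ct^2$. On the box $|t_j|\le\gamma/4$, $|\zeta_j|,|\zeta_j'|\le\gamma$, consider the map
$$\begin{aligned}
\zeta_j&\mapsto t_j+t_{j+1}-c\varphi(\zeta_j), & \zeta_j'&\mapsto-t_j-t_{j+1}+2c\varphi(\zeta_j'),\\
t_j&\mapsto\sigma_{j-1}+\sigma_j-c\varphi(t_j)\ \ (j<h), & t_h&\mapsto\sigma_{h-1}-R(t_h),
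\end{aligned}$$
where $\sigma_1,\dots,\sigma_{h-1}$ now stand for the right side of (15).

On this box, $|\sigma_j|\le2.2c\gamma$ for $j\ge1$, and $0<\sigma_0\le\gamma/10$. So the map is continuous and sends the box into itself. By Brouwer's theorem it has a fixed point, and this point solves (13).

By (14), $0<t_h\le\varepsilon$. So (P) supplies a strict core solution with $y_o=t_h$ and $R=R(t_h)$. The other variables lie in $[-\gamma,\gamma]$, so together they give a secure solution. This proves part 1, for both strict and non-strict limits.

For part 2, apply Lemma 1 to the scalar equation $-\frac\gamma2y+\varphi(y)=0$, with $\Sigma=\emptyset$. It has the root $0$ and, by a sign change, another root in $(0,\gamma)$. Attach the resulting network to the slack bus of the network built above. The union has no secure solution if the instance is negative, and at least two if it is positive. ∎

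## References

[1] Z. Chen and C. Wang, "Load-flow solvability under security constraints in DC distribution networks," arXiv:2203.03108, 2022.

[2] K. Dvijotham, E. Mallada, and J. W. Simpson-Porco, "High-voltage solution in radial power networks: Existence, properties and equivalent algorithms," arXiv:1706.05290, 2017.

[3] A. S. Matveev, J. E. Machado, R. Ortega, J. Schiffer, and A. Pyrkin, "A tool for analysis of existence of equilibria and voltage stability in power systems with constant power loads," *IEEE Trans. Autom. Control*, 2020.

[4] M. Jeeninga, C. De Persis, and A. van der Schaft, "DC power grids with constant-power loads," Parts I and II, arXiv:2010.01076 and arXiv:2011.09333, 2020.

[5] S. Taheri and V. Kekatos, "Power flow solvers for direct current networks," arXiv:1807.03936, 2018.

[6] J. Liu, B. Cui, D. K. Molzahn, C. Chen, X. Lu, and F. Qiu, "Optimal power flow for DC networks with robust feasibility and stability guarantees," arXiv:1902.08163, 2019.

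[7] L. Gan and S. H. Low, "Optimal power flow in direct current networks," *IEEE Trans. Power Syst.*, 2014.

[8] B. C. Lesieutre, D. K. Molzahn, A. R. Borden, and C. L. DeMarco, "Examining the limits of the application of semidefinite programming to power flow problems," in *Proc. Allerton Conf.*, 2011.

[9] R. Madani, J. Lavaei, and R. Baldick, "Convexification of power flow problem over arbitrary networks," in *Proc. IEEE CDC*, 2015.

[10] C. Wang, E. Stai, and J.-Y. Le Boudec, "A polynomial-time method for testing admissibility of uncertain power injections in microgrids," arXiv:1810.06256, 2018.

[11] K. Lehmann, A. Grastien, and P. Van Hentenryck, "AC-feasibility on tree networks is NP-hard," *IEEE Trans. Power Syst.*, 2016.

[12] D. Bienstock and A. Verma, "Strong NP-hardness of AC power flows feasibility," arXiv:1512.07315, 2015.

[13] M. Abrahamsen, A. Adamaszek, and T. Miltzow, "The art gallery problem is ∃ℝ-complete," in *Proc. STOC*, 2018; arXiv:1704.06969.

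[14] T. Miltzow and R. F. Schmiermann, "On classifying continuous constraint satisfaction problems," in *Proc. FOCS*, 2021.

[15] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.
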